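# Iterated Ridge Projection for Screening Variables: The Sharp Threshold in Few Passes for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening method should be cheap, and it should keep the relevant predictors however they are correlated. We show that both demands can be met for every design matrix and most supports. Our method performs a polylogarithmic number of weighted ridge projections. Each reads the predictors once, and the memory is polylogarithmic in their number $p$. For a model with $s$ relevant variables, it reduces the dimension to any $d\ge s^2\,\mathrm{polylog}$ as soon as
$$\beta_{\min}\sqrt{n\phi}/\sigma\ \ge\ (1+o(1))\big\{\sqrt{2\log(p/d)}+\sqrt{2\log s}\big\},$$
where $\phi$ is the smallest sparse eigenvalue of the design. This is the boundary for independent predictors, and no procedure can improve its constant. Nothing is assumed about marginal correlations, large eigenvalues or restricted eigenvalues. Two unconditional lower bounds show that a method with few passes and small memory cannot handle all supports, and that the number of passes must grow logarithmically with $1/\phi$.

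## 1 Introduction

When the number of predictors $p$ greatly exceeds the sample size $n$, an analysis usually starts by discarding most of them. Fan and Lv (2008) proposed sure independence screening (SIS) for this purpose. SIS is very fast, but it needs every relevant variable to be marginally correlated with the response.

Wang and Leng (2016) asked for a comparably cheap method without this condition. They proposed the high-dimensional ordinary least-squares projection (HOLP), $X^T(XX^T)^{-1}Y$, and a ridge version of it. One projection is not enough, however. For Gaussian rows with bounded condition number, $XX^T$ is a multiple of the identity up to a relative error $O(\sqrt{n/p})$, so HOLP and SIS agree to first order when $p\gg n$. See also the correction by Wang, Leng and Boot (2021).

The known alternatives give up either generality or speed. The guarantees for forward regression (Wang, 2009) and iterated SIS (Zhang, Jiang and Lan, 2018) use two-sided eigenvalue bounds and polynomially many iterations. Best subset selection needs only a lower bound $\lambda$ on the eigenvalues, and succeeds at the optimal order $\beta_{\min}^2\asymp\sigma^2\log p/(n\lambda)$ (Wainwright, 2009). For worst-case supports, Gao and Aragam (2025) give a complexity-theoretic barrier to matching it in polynomial time. Sharp constants are available for independent or specially structured predictors (Genovese et al., 2012; Ji and Jin, 2012).

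One can instead ask for a guarantee on most supports, as Candès and Plan (2009) did for incoherent designs. The closest work is that of Chandrasekaran, Meka and Stavropoulos (2025). For an essentially arbitrary design and a uniformly random support, they obtain prediction error of order $\mathrm{poly}(s,\log p)/\sqrt n$ in polynomial time. Their result does not identify variables, and it does not address passes or memory.

In this paper we show that an iterated form of ridge-HOLP solves the screening problem for every design and most supports. It costs a polylogarithmic multiple of one HOLP fit, and it attains the information-theoretic boundary with the exact constant. Thus correlation enters the minimax boundary only through the smallest eigenvalue, and unlimited computation does not move that boundary.

Section 2 describes the method and Section 3 states the theory. Section 4 concludes. The proofs are in the Supplementary Materials.

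## 2 Iterated Ridge Projection

### 2.1 A new screening method

Consider the model $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$ and $p>n$. Let $S$ be the support of $\beta$, let $s=|S|$, and put
$$\phi(d)=\min\big\{\|Xv\|^2/(n\|v\|^2):\ 1\le|\mathrm{supp}(v)|\le d\big\}.$$

The idea behind HOLP is that $X^T(XX^T)^{-1}X$ has small off-diagonal entries. In an averaged form this holds for every design. If $G^{-1}\succeq\omega\sum_jw_jx_jx_j^T$, then
$$\sum_j w_j(x_j^TGf)^2\le f^TGf/\omega\qquad\text{for all } f\in\mathbb R^n. \tag{1}$$
So a variable drawn according to $w$ suffers little interference from the rest of the signal. If $w_j$ approximates the conditional odds that $j\in S$, the same should hold for the true variables. We keep this approximation valid by revealing $Y$ gradually, through noisy copies, and updating the odds after each copy.

The inputs are $s$, the noise level $\sigma$, bounds $0<b\le B$ on the nonzero $|\beta_j|$, a target size $d$, and tolerances $\delta,\zeta\in(0,1/2)$. Put
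$$\ell=50\log p,\qquad \alpha=1-\frac1\ell,\qquad \gamma=\frac1{128\,\ell\log d},\qquad (k,q,\eta)=\Big(s,\frac{4s}p,\frac1\ell\Big). \tag{2}$$
Let $\mathcal A$ consist of the numbers $\pm b(1+\eta)^i$, $i\in\mathbb Z$, with absolute value in $[b/(2\ell),B]$, and let $J=|\mathcal A|$. Define the step sizes
$$h_t=\frac{\gamma(1+\gamma)^{t-1}}{2nk^2B^2},\qquad t=1,\dots,N.$$
Here $N$ is the first index at which their sum reaches $(1-\zeta)/\sigma^2$, and $h_N$ is reduced to give equality. Let $\omega=4000Nk\ell/\delta$.

Each pair $(j,a)$ with $a\in\mathcal A$ carries a weight $w_{ja}$, initially $q$. A diagonal matrix $W$ is initially zero. For $t=1,\dots,N$:

1. Add $\omega h_t\sum_a a^2w_{ja}$ to $W_{jj}$ for every $j$. Set $M_t=I+XWX^T$ and $G_t=h_tM_t^{-1}$.
2. Use Lemma 1 in Part A to produce from $Y$ a copy $\tilde Y_t$ whose law, given $\beta$ and the earlier copies, is $N(X\beta,G_t^{-1})$.
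3. For each $(j,a)$ compute $U=a\,x_j^TG_t\tilde Y_t$ and $c=a^2x_j^TG_tx_j$. If $|U|\le1$ and $c\le1/2$, multiply $w_{ja}$ by $\exp\{\alpha(U-c/2)\}$. Otherwise set it to zero.

The scores $X^TG_t\tilde Y_t$ are those of a weighted ridge-HOLP. Let
$$\xi_1=\sqrt{2\log\frac{6k}{\delta}},\qquad \xi_2=\sqrt{2\log\frac{600pJ}{\delta d}},\qquad \xi=\xi_1+\xi_2 .$$
The retained submodel is $\mathcal M=\mathcal M'\cup\mathcal M''$, where
$$\mathcal M'=\big\{j:(1-\zeta)b^2x_j^TM_N^{-1}x_j<\sigma^2\xi^2\big\},\qquad \mathcal M''=\Big\{j:\max_aw_{ja}\ge\frac{80\,qpJ}{\delta d}\Big\}.$$
A variable is therefore discarded only if it has been tested with adequate power and has collected little evidence.

Several ingredients are borrowed. Reweighted minimum-norm solutions go back at least to Gorodnitsky and Rao (1997). Step 2 is Gaussian data fission (Rasines and Young, 2023). Revealing a signal through adaptively whitened Gaussian observations is the stochastic localization of Eldan (2013), in the form described by El Alaoui and Montanari (2022).

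### 2.2 Computational cost

For $d\le n$ and under the conditions of Theorem 1 below, a round takes $O(n^2p)$ operations, the cost of one HOLP fit.

We also count passes and memory. A procedure *with $K$ passes and $m$ bits* reads $x_1,\dots,x_p$ in order $K$ times and carries at most $m$ bits from one column to the next. It has free access to $Y$, to random numbers and to computation. Its output is determined by its final memory, $Y$ and the random numbers.

The weights of column $j$ can be recomputed from $x_j$, $Y$, the random numbers and the earlier matrices $M_t$, at the price of a further factor $N$ in time. The method then uses $N+1$ passes and stores only $N$ matrices of size $n\times n$ and the output. The remark ending Part B shows that $O(n^2\Lambda^4\log^2p)$ bits suffice, with $\Lambda$ as in (3).

## 3 Asymptotic Properties

### 3.1 Conditions and assumptions

Below, $C$ and $c_0$ denote positive absolute constants, respectively large and small.

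**A1.** The design is fixed, with $\|x_j\|^2\le2n$ for all $j$. The error $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $\beta$, and $\sigma>0$ is known.

**A2.** The support $S$ is uniform among the subsets of size $s$. For $j\in S$, $\beta_j=\beta^*_j$, where $\beta^*$ is a fixed unknown vector with $b\le|\beta_j^*|\le B$ for all $j$.

The bound on $\|x_j\|$ only fixes the scale, so there is no structural assumption on $X$. Write
$$\Lambda=\log\big(d+nB^2/\sigma^2+B/b\big). \tag{3}$$
This is $O(\log n)$ when the three terms are polynomial in $n$.

### 3.2 Main theorems

**Theorem 1** (Screening property). *Assume A1, A2 and*
$$C\,\zeta^{-1}\delta^{-2}\,s^2\Lambda^3\log^4p\ \le\ d\ \le\ p. \tag{4}$$
*Then $N\le C\Lambda\log d\,\log p$. With probability at least $1-2\delta$, both of the following hold.*

*(i) $S\subset\mathcal M$.*

*(ii) If $(1-\zeta)\,b\sqrt{n\phi(d)}\ge\sigma\xi$, then $|\mathcal M|\le d$.*

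Part (i) holds even if the design has identical columns. The eigenvalue is needed only to limit the size of the submodel. The next theorem shows that the constant in (ii) is exact. Put
$$\xi^*=\sqrt{2\log(p/d)}+\sqrt{2\log s}.$$

**Theorem 2** (Sharp threshold). *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $(S,\epsilon)$, where $\Sigma$ is an unknown correlation matrix with $\lambda_{\min}(\Sigma)\ge\lambda$. Let $\epsilon$ and $\beta$ be as in A1 and A2. As $n\to\infty$, suppose that $B/b$ and $B/\sigma$ grow at most polynomially, and that*
$$s^2\log^4p\,\log^3n=o(d),\qquad d\log p=o(n),\qquad \limsup\frac{\log d}{\log p}<1 .$$
*Fix $\kappa\in(0,1)$.*

*(i) If $b\sqrt{n\lambda}\ge(1+\kappa)\sigma\xi^*$, then the method of Section 2, with $\delta,\zeta\to0$ slowly, satisfies $P(S\subset\mathcal M,\ |\mathcal M|\le d)\to1$ uniformly in $\Sigma$ and $\beta^*$. It uses $O(\log p\,\log^2n)$ passes.*

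*(ii) If $b\sqrt{n\lambda}\le(1-\kappa)\sigma\xi^*$, then for $\Sigma=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$ and $\beta^*=b\mathbf 1$, every procedure retaining at most $d$ variables has $P(S\subset\mathcal M)\to0$.*

The theorem allows $\lambda\to0$, and it allows $\log p$ to grow as a small power of $n$. It covers compound symmetry and factor models, whose condition numbers are of order $p$.

The procedure leaves an unused copy $Y_N$ of the response, defined in Lemma 1. This copy can complete the selection.

**Corollary 1** (Selection consistency). *Assume the conditions of Theorem 1, including that in (ii), and $\zeta b^2n\phi(d)\ge8\sigma^2\log(2d/\delta)$. Regress $Y_N$ on the variables in $\mathcal M$ and keep those whose coefficients exceed $b/2$ in absolute value. The result is $S$ with probability at least $1-3\delta$.*

For fixed $\zeta$, the additional condition follows from that in (ii) when $\log d=o(\log p)$. In this regime the coefficients may also be chosen after the support, with no loss in the constant.

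**Theorem 3** (Arbitrary coefficients). *Assume A1. Let $S$ be uniform among the subsets of size $s$, and let $\beta_S$ be any function of $S$ with $b\le|\beta_j|\le B$. Suppose that*
$$C\zeta^{-1}\delta^{-8}s^6\Lambda^4\log^5p\le d\le p,\qquad (1-\zeta)\,b\sqrt{n\phi(d)}\ge\sigma\big(\sqrt{2\log p}+\sqrt{2\log d}\big).$$
*Then a variant of the method, which first adds a random sparse signal to $Y$, uses at most $C\Lambda\log d\,\log p$ passes and satisfies $P(S\subset\mathcal M,\ |\mathcal M|\le d)\ge1-5\delta$.*

The last theorem shows that a cheap method needs both the restriction to most supports and the iteration. It uses no complexity-theoretic hypothesis.

**Theorem 4** (Limits of cheap screening). *Let $2\le d\le c_0n/\log p$. Consider procedures with $m$ bits that retain at most $d$ variables. Under A1 the following hold, however large $b/\sigma$ is.*

*(i) Suppose a procedure with $K$ passes retains the support with probability at least $2/3$, for every design with $\phi(d)\ge1/(80d)$ and every $\beta$ with two nonzero entries $\pm b$. Then $Km\ge c_0p$.*

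*(ii) Let $K\ge2$, $2K\log(10K)\le s\le d$ and $m+d\le p/(200K^5)$. For every procedure with fewer than $K$ passes there is a design with $\phi(d)\ge(200K^2n)^{-(K-1)}$ on which, under A2 with $\beta^*=b\mathbf 1$, we have $P(S\subset\mathcal M)\le1/2$.*

In ultra-high dimension, with memory polynomial in $n$, part (i) says that handling all supports takes $p^{1-o(1)}$ passes. By Theorem 1, polylogarithmically many suffice for most supports. Part (ii) says that about $\log(1/\phi)/\log n$ passes are still needed, provided $s$ is large enough. At the threshold of Theorem 1, our bound on $N$ is also linear in $\log(1/\phi)$.

## 4 Conclusion

The averaged diagonal dominance (1) holds for every design, and it survives iteration if the response is revealed gradually. This gives a screener whose cost is within logarithmic factors of HOLP and whose signal requirement is minimax optimal, constant included.

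Several limitations remain. The submodel size, and hence $n$, must be quadratic in $s$. The errors are Gaussian with known variance. The failure probability decays only polynomially in $d$. The upper and lower bounds on the number of passes differ by factors of $\log p$ and $\log n$. Finally, the constants were chosen to keep the proofs short, and we have made no numerical study.

# Supplementary Materials

## A: Additional results

### Noisy copies of the response

Put $Q_t=\sum_{r\le t}G_r$. Since $G_r\preceq h_rI$, we have $Q_N\preceq(1-\zeta)\sigma^{-2}I$. Hence $\Omega_t=(\sigma^{-2}I-Q_t)^{-1}$ satisfies $\Omega_t\preceq\sigma^2\zeta^{-1}I$ and $\Omega_{t-1}\prec G_t^{-1}$.

Starting from $Y_0=Y$, draw $g_t\sim N(0,G_t^{-1}-\Omega_{t-1})$ and set
$$\tilde Y_t=Y_{t-1}+g_t,\qquad Y_t=Y_{t-1}-\Omega_{t-1}(G_t^{-1}-\Omega_{t-1})^{-1}g_t .$$
Let $\mathcal F_t$ be generated by $\tilde Y_1,\dots,\tilde Y_t$. The matrix $G_t$ is $\mathcal F_{t-1}$-measurable.

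**Lemma 1.** *Let $Y\sim N(f,\sigma^2I)$. Given $\mathcal F_{t-1}$, we have $\tilde Y_t\sim N(f,G_t^{-1})$. Given $\mathcal F_t$, we have $Y_t\sim N(f,\Omega_t)$.*

*Proof.* Use induction on $t$. Given $\mathcal F_{t-1}$, the two vectors are jointly Gaussian with mean $f$ and cross-covariance $\Omega_{t-1}-\Omega_{t-1}=0$. Their covariances are $G_t^{-1}$ and $\Omega_{t-1}+\Omega_{t-1}(G_t^{-1}-\Omega_{t-1})^{-1}\Omega_{t-1}$. The latter is $\Omega_t$ by the Woodbury formula. ∎

### Three standard facts

**(F1)** Let $Z_t$ have conditionally centred Gaussian increments, with accumulated conditional variance $V_t$. Then $P(Z_t\ge\theta V_t/2+u/\theta\text{ for some }t)\le e^{-u}$ for $\theta,u>0$. This is Ville's inequality for $\exp(\theta Z_t-\theta^2V_t/2)$.

**(F2)** With probability at least $1-2e^{-u^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ (Vershynin, 2010, Corollary 5.35). We use this with $u=C\sqrt{d\log p}$ and a union bound over sets of columns.

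**(F3)** Two parties hold subsets of $\{1,\dots,r\}$ with at most one common element. Deciding whether there is one, with error at most $1/3$ and shared randomness, takes $\Omega(r)$ bits of communication (Razborov, 1992).

## B: Proofs of the main theory

We work in a setting that covers both Theorem 1 and Theorem 3. Let $z_i=b_ix_{j(i)}$, $i\in\mathcal I$, be a finite family with $b\le|b_i|\le B$. Round $b_i$ towards zero to $a_i=\rho_ib_i\in\mathcal A$, so that $1-\eta\le\rho_i\le1$. Assume that the pairs $(j(i),a_i)$ are distinct.

For $A\subset\mathcal I$ put $f_A=\sum_{i\in A}z_i$. The response is $Y=f_A+\epsilon$, where $A$ is random and independent of $\epsilon$. Its law $\nu$ is carried by sets of size at most $k$ and satisfies
$$\nu(A\cup\{i\})\le q\,\nu(A)\qquad(i\notin A). \tag{5}$$

**Proposition 1.** *Run the method with any $k\ge1$, $q\in[1/p,1]$ and $\eta\le1/\ell$ for which*
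$$2\cdot10^6\,Nk\ell^2\,qpJ/(\zeta\delta^2)\le d\le p. \tag{6}$$
*With probability at least $1-\delta$, every $i\in A$ satisfies $j(i)\in\mathcal M$ and $z_i^TQ_Nz_i\le\ell$, and assertion (ii) of Theorem 1 holds.*

### Properties of the iteration

We write $v=ax_j$ for the pair $(j,a)$, and $w_t(v)$ for its weight after round $t$. Sums over $v$ run over all pairs. Let $v_i=\rho_iz_i$ and $M_0=I$.

Step 1 gives $G_t^{-1}\succeq\omega\sum_vw_{t-1}(v)vv^T$. Hence
$$\sum_vw_{t-1}(v)(v^TG_tf)^2\le\frac{f^TG_tf}{\omega},\qquad w_{t-1}(v)\,v^TG_tv\le\frac1\omega. \tag{7}$$
The matrices $M_t$ increase, and $h_{t+1}\le\gamma\{\sum_{r\le t}h_r+(2nk^2B^2)^{-1}\}$. Therefore
$$f^TG_{t+1}f\le\gamma\,(f^TQ_tf+1)\qquad\text{whenever }\|f\|^2\le2nk^2B^2. \tag{8}$$

Define the likelihood ratio
$$L_t(z)=\exp\Big(z^T\sum_{r\le t}G_r\tilde Y_r-\tfrac12z^TQ_tz\Big).$$
A weight that has not been set to zero equals $qL_t(v)^\alpha$. For $i\in A$ define the signal, interference and noise terms
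$$V_t(i)=z_i^TQ_tz_i,\qquad H_t(i)=z_i^TQ_t(f_A-z_i),\qquad Z_t(i)=\sum_{r\le t}z_i^TG_r(\tilde Y_r-f_A).$$
We omit $i$ when it is clear and write $\Delta$ for a one-step increment. For $0<\rho\le1$,
$$\log L_t(\rho z_i)=\rho(V_t+H_t+Z_t)-\rho^2V_t/2\ \ge\ \rho\log L_t(z_i). \tag{9}$$

Let $\theta=\xi_1/\xi$. Call $A$ *regular at time $t$* if, for all $i\in A$ and $r\le t$,
$$|H_r|\le1/4, \tag{10}$$
$$|Z_r|\le V_r/4+6\log p,\qquad |\Delta Z_r|\le2\sqrt{\Delta V_r\log d},\qquad Z_r\ge-\theta(V_r+\xi^2)/2. \tag{11}$$
For each fixed set $A$, true or not, this event belongs to $\mathcal F_t$. Let $R_t$ be the event that the true set is regular at time $t$.

**Lemma 2.** *Let $|A|\le k$, let $A$ be regular at time $t$, and let $i\in A$.*

*(a) $V_t(i)\le\ell$, and no weight $w_{j(i)a}$ with $0<a/b_i\le1$ has been set to zero.*

*(b) $qL_t(z_i)\le e^2w_t(v_i)$.*

*(c) If $t<N$, then $f^TQ_{t+1}f\le2k\ell$ for $f=f_A$ and for $f=f_A-z_i$.*

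**Lemma 3.** $P(R_N)\ge1-\delta/2$.

**Lemma 4.** *Let $\Phi_t=\sum_vw_t(v)$, so that $\Phi_0=qpJ$. Outside an event of probability $\delta/3$, the event $R_N$ implies*
$$\Phi_N\le36\Phi_0/\delta,\qquad \operatorname{tr}(I-M_N^{-1})\le240\,\omega\ell\,\Phi_0/\delta .$$

Lemma 3 says that the true variables do not mask one another. Lemma 4 says that the final ridge fit has few degrees of freedom.

### Proof of the three lemmas

**Proof of Lemma 2.** (a) Use induction on $t$. By (8),
$$\Delta V_t\le\gamma(\ell+1)\le\frac1{64\log d}\le\frac14.$$
Regularity then gives $|\Delta Z_t|\le1/4$ and $|\Delta H_t|\le1/2$. For $a=\rho b_i$, the quantities in Step 3 are $U=\rho(\Delta V_t+\Delta H_t+\Delta Z_t)$ and $c=\rho^2\Delta V_t$. So the weight is not set to zero.

Regularity also gives, for $r\le t$,
$$V_r/4-7\log p\le\log L_r(z_i)\le3V_r/4+7\log p. \tag{12}$$
Suppose $r<t$ and $V_r\ge44\log p$. Then $L_r(z_i)\ge p^4$, and (9) gives $w_r(v_i)\ge qp^{4\rho_i\alpha}\ge1$. By (7), $\Delta V_{r+1}\le1/(\rho_i^2\omega)\le2/\omega$. Hence
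$$V_t\le44\log p+1/4+2N/\omega\le\ell.$$

(b) By (a) and (12), $\log L_t(z_i)\le\ell$. Since $1-\rho_i\alpha\le2/\ell$, we get from (9) that
$$L_t(z_i)\le e^2L_t(z_i)^{\rho_i\alpha}\le e^2L_t(v_i)^\alpha.$$

(c) We have $f_A^TQ_tf_A=\sum_{i\in A}(V_t+H_t)\le k(\ell+1/4)$. Removing $z_i$ changes this by $-V_t(i)-2H_t(i)\le1/2$. Now apply (8). ∎

**Proof of Lemma 3.** Given $A$, Lemma 1 shows that $Z_t(i)$ has conditionally centred Gaussian increments with accumulated variance $V_t(i)$. By (F1) and the Gaussian tail bound, (11) fails somewhere with probability at most
$$2kp^{-3}+kNd^{-2}+ke^{-\xi_1^2/2}\le\delta/4,$$
where we used (6).

For (10) we remove one true variable at a time, as in the identity of Nguyen and Zessin (1979) for point processes. Let $\pi_t$ be the law of the true set given $\mathcal F_t$. By Lemma 1, $\pi_t(A)\propto\nu(A)L_t(f_A)$. Thus (5) gives, for $i\notin D$,
$$\pi_t(D\cup\{i\})\le\pi_t(D)\,qL_t(z_i)\exp(-z_i^TQ_tf_D).$$

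Suppose that $D\cup\{i\}$ has size at most $k$ and is regular at time $t<N$. By (10) and Lemma 2(b), the right side is at most $e^{9/4}\pi_t(D)w_t(v_i)$. By Lemma 2(c), the indicator $\chi_t(D)=\mathbf 1\{f_D^TQ_{t+1}f_D\le2k\ell\}$ equals one. Also
$$\Delta H_{t+1}(i)^2=(z_i^TG_{t+1}f_D)^2\le2(v_i^TG_{t+1}f_D)^2.$$
Substituting $D=A\setminus\{i\}$, we obtain
$$E\Big[\mathbf 1_{R_t}\sum_{i\in A}\Delta H_{t+1}(i)^2\,\Big|\,\mathcal F_t\Big]\le2e^{9/4}\sum_D\pi_t(D)\chi_t(D)\sum_{i\in\mathcal I}w_t(v_i)(v_i^TG_{t+1}f_D)^2 .$$
The pairs $v_i$ are distinct, so (7) bounds this by
$$\frac{19}{\omega}\,E\big[\chi_t(A)\,f_A^TG_{t+1}f_A\,\big|\,\mathcal F_t\big].$$
On every sample path, $\sum_t\chi_t(A)f_A^TG_{t+1}f_A\le2k\ell$ by the definition of $\chi_t$.

Let $T$ be the first time at which regularity fails, or $N$ if it never does. Then $H_T(i)=\sum_{t<N}\mathbf 1_{R_t}\Delta H_{t+1}(i)$. By Cauchy–Schwarz,
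$$E\sum_{i\in A}H_T(i)^2\le38Nk\ell/\omega .$$
So (10) fails at time $T$ with probability at most $608Nk\ell/\omega\le\delta/4$. ∎

**Proof of Lemma 4.** Condition on $A$ and $\mathcal F_{t-1}$, and take $v$ with $w_{t-1}(v)>0$. In Step 3, $U\sim N(u_v,c_v)$, where $u_v=v^TG_tf_A$ and $c_v=v^TG_tv$.

We have $c_v\le1$. For $t=1$ this follows from (8). For $t>1$ it holds because $v$ survived the previous round and $G_t\preceq2G_{t-1}$.

The expected factor multiplying the weight is at most
$$1+2|u_v|-c_v/(5\ell).$$
If $|u_v|>1$, this holds because the factor never exceeds $e$. If $|u_v|\le1$, the expectation is at most $\exp\{\alpha u_v-\alpha(1-\alpha)c_v/2\}$, and we use $e^{x-y}\le1+2|x|-y/2$ for $|x|\le1$ and $0\le y\le1$.

Next, $2|u_v|\le1/N+Nu_v^2$. Summing over $v$ and using (7),
$$E[\Phi_t\mid A,\mathcal F_{t-1}]+\frac1{5\ell}\sum_vw_{t-1}(v)c_v\le\Big(1+\frac1N\Big)\Phi_{t-1}+\frac N\omega f_A^TG_tf_A .$$
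Multiply by $\mathbf 1_{R_{t-1}}$, take expectations and use $R_t\subset R_{t-1}$. By Lemma 2(c), the last terms sum over $t$ to at most $2Nk\ell/\omega\le1\le\Phi_0$. It follows first that $E[\Phi_t\mathbf 1_{R_t}]\le2e\Phi_0\le6\Phi_0$ for all $t$. Summing the inequalities then gives
$$E\Big[\mathbf 1_{R_N}\sum_t\sum_vw_{t-1}(v)\,v^TG_tv\Big]\le40\ell\,\Phi_0 .$$

Since $I\preceq M_{t-1}\preceq M_t$,
$$\operatorname{tr}(M_{t-1}^{-1}-M_t^{-1})\le\operatorname{tr}\{M_{t-1}(M_{t-1}^{-1}-M_t^{-1})\}=\operatorname{tr}\{(M_t-M_{t-1})M_t^{-1}\}=\omega\sum_vw_{t-1}(v)\,v^TG_tv. \tag{13}$$
Sum over $t$ and apply Markov's inequality twice, each time at level $\delta/6$. ∎

### Proof of the theorems

**Proof of Proposition 1.** With probability at least $1-\delta$, the event $R_N$ and the bounds of Lemma 4 hold. We work on this event. Lemma 2(a) gives $V_N(i)\le\ell$.

*Retention.* Let $i\in A$ and suppose that $j(i)\notin\mathcal M'$. Since $Q_N\succeq(1-\zeta)\sigma^{-2}M_N^{-1}$, we have $V_N(i)\ge\xi^2$.

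By (6), $\xi^2\le8\log p\le\ell$, and $1-\theta=\xi_2/\xi\ge1/\ell$. So $\mathcal A$ contains $\rho b_i$ for some $\rho\in[(1-\eta)(1-\theta),1-\theta]$. By (9), (10) and the last bound in (11),
$$\log L_N(\rho z_i)\ge\rho V_N\Big(1-\frac\theta2-\frac\rho2\Big)-\frac{\rho\theta\xi^2}2-\frac14\ge\frac{\xi^2}2\big\{(1-\theta)^2-(1-\theta-\rho)^2\big\}-\frac14\ge\frac{\xi_2^2}2-1 .$$
This weight has not been set to zero. It is therefore at least $q\exp(\xi_2^2/2-2)\ge80qpJ/(\delta d)$, and $j(i)\in\mathcal M''$.

*Size.* The bound on $\Phi_N$ gives $|\mathcal M''|\le d/2$. Lemma 4 and (6) give $\operatorname{tr}(I-M_N^{-1})\le\zeta d/2$.

Let $D$ be any set of $d'=\lceil d/2\rceil$ columns, and let $\Pi$ be the projection onto their span. Under the condition in (ii), $\Pi$ has rank $d'$ and $X_DX_D^T\succeq n\phi(d)\Pi$. Hence
$$\sum_{j\in D}x_j^TM_N^{-1}x_j\ge n\phi(d)\operatorname{tr}(\Pi M_N^{-1})\ge n\phi(d)(1-\zeta)d'\ge\frac{d'\sigma^2\xi^2}{(1-\zeta)b^2}.$$
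So $D\not\subset\mathcal M'$, and $|\mathcal M'|<d/2$. ∎

**Proof of Theorem 1.** The definitions give $N\le C\Lambda\log d\,\log p$ and $J\le C\Lambda/\eta$. Thus (4) implies (6).

Take $z_j=\beta_j^*x_j$ and $\nu(A)\propto q^{|A|}\mathbf 1\{|A|\le s\}$, which satisfies (5). For $1\le r\le s$,
$$\frac{\nu(|A|=r)}{\nu(|A|=r-1)}=\frac{q(p-r+1)}r\ge2 .$$
So $\nu(|A|=s)\ge1/2$. Given $|A|=s$, the set $A$ is uniform. Conditioning on this event at most doubles the failure probability in Proposition 1. ∎

**Proof of Corollary 1.** Condition on $\beta$ and $\mathcal F_N$, with $S\subset\mathcal M$ and $|\mathcal M|\le d$. By Lemma 1, each least-squares coefficient is Gaussian and unbiased, with variance at most $\sigma^2/\{\zeta n\phi(d)\}$. A union bound shows that all errors are below $b/2$ with probability at least $1-\delta$. ∎

**Proof of Theorem 2.** (i) By (F2), with probability tending to one, $\|x_j\|^2\le2n$ for all $j$ and $\phi(d)\ge(1-o(1))\lambda$. Also $\Lambda=O(\log n)$ and $J=O(\log^2p)$. If $\delta$ and $\zeta$ tend to zero slowly enough, then (4) holds and $\xi=\xi^*+o(\sqrt{\log p})=(1+o(1))\xi^*$. Apply Theorem 1 given $X$.

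(ii) Take $\sigma=1$. Write $x_j=\sqrt{1-\lambda}\,g_0+\sqrt\lambda\,g_j$ with independent standard Gaussian vectors, and reveal $g_0$ to the procedure. It then observes the vectors $z_j=b\sqrt\lambda\,g_j$ and $Y'=\sum_{j\in S}z_j+\epsilon$. Put $\mu=b\sqrt{n\lambda}$, which is $O(\sqrt{\log p})$ and hence $o(\sqrt n)$.

The following statements hold with probability tending to one. Uniformly in $j$, $\|z_j\|=(1+o(1))\mu$. By conditioning on $\epsilon$, some $i\in S$ satisfies
$$\epsilon^Tz_i\le-\mu\{\sqrt{2\log s}-o(\sqrt{\log p})\}.$$
The vector $r=\epsilon+z_i$ has norm $(1+o(1))\sqrt n$.

Replacing $i$ by $j\notin S$ does not decrease the likelihood if
$$r^Tz_j\ge\epsilon^Tz_i+(\|z_i\|^2+\|z_j\|^2)/2.$$
Since $\mu\le(1-\kappa)\xi^*$, it is enough that $r^Tg_j/\|r\|\ge(1-\kappa/2)\sqrt{2\log(p/d)}$. Given $r$, these variables are independent standard normals. So at least $(K+1)d$ indices $j$ qualify, for some sequence $K\to\infty$.

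Given the data, call a set of size $s$ *replaceable* if one of its elements has at least $(K+1)d$ replacements that do not decrease the likelihood. We have shown that $S$ is replaceable with probability tending to one.

Fix $\mathcal M$ with $|\mathcal M|\le d$. Each replaceable subset of $\mathcal M$ yields at least $Kd$ sets with exactly one element outside $\mathcal M$ and no smaller posterior probability. Each such set arises from at most $d$ subsets of $\mathcal M$. The replaceable subsets of $\mathcal M$ therefore have total posterior probability at most $1/K$. Hence $P(S\subset\mathcal M)\le1/K+o(1)$. ∎

**Proof of Theorem 3.** Take $q=s^2/p$, $\eta=\delta/(s\ell)$ and $k=\lceil s^2J/\delta^2\rceil$, and run the method with tolerance $\delta^2$ in place of $\delta$. Since $J\le Cs\ell\Lambda/\delta$, the hypothesis gives (6) for this tolerance. It also gives $\xi\le\sqrt{2\log d}+\sqrt{2\log p}$.

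Let $\mathcal I$ be the set of pairs $(j,a)$ with $a\in\mathcal A$ and $|a|\ge b$, and put $z_{(j,a)}=ax_j$. Draw $F\subset\mathcal I$ by including each pair independently with probability $\bar q=q/(1+q)$. The method is applied to $Y+f_F$.

*No true signal.* Suppose first that the mean of the input is $f_F$. We have $P(|F|>k)\le\delta^2$, and the law of $F$ given $|F|\le k$ satisfies (5). So the conclusions of Proposition 1 fail with probability at most $2\delta^2$.

*Rounded signal.* Round $\beta$ towards zero to $\beta^\circ$ with nonzero entries in $\mathcal A$, and let $D=\{(j,\beta_j^\circ):j\in S\}$. The density of $F\cup D$ with respect to $F$, at a set $A$, is $\bar q^{-s}P(D\subset A)$. With primes denoting independent copies, its second moment is
$$E\,\bar q^{-|D\cap D'|}\le E(1+1/q)^{|S\cap S'|}\le\sum_{r=0}^s\binom sr\Big(\frac s{pq}\Big)^r\le e .$$
By Cauchy–Schwarz, the conclusions fail for $A=F\cup D$ with probability at most $\sqrt{2e}\,\delta$. Moreover $f_{F\cup D}=f_F+X\beta^\circ$ unless $F$ meets $D$, which has probability at most $sq\le\delta$.

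*Removing the rounding.* Put $g=X(\beta-\beta^\circ)$ and $V_t=g^TQ_tg$. The conclusions of Proposition 1 imply the event
$$\mathcal E=\{S\subset\mathcal M,\ |\mathcal M|\le d,\ V_N\le\delta^2\},$$
because the triangle inequality gives $V_N\le\eta^2s^2\ell$.

Condition on $(S,F)$, and let $P^\circ$ be the law of the copies under the mean $f_F+X\beta^\circ$. Their true law has density $\exp(Z_N-V_N/2)$ with respect to $P^\circ$, where $Z_t$ is a $P^\circ$-martingale with predictable variance $V_t$. On $\mathcal E$ we have $Z_N=\sum_t\mathbf 1\{V_t\le\delta^2\}\Delta Z_t$, and this sum has second moment at most $\delta^2$. Using $e^x\ge1+x$,
$$P(\mathcal E)\ge P^\circ(\mathcal E)-\delta-\delta^2/2.$$
The failure probabilities add up to less than $5\delta$. ∎

**Remark** (finite memory). Each column's contribution to $M_t$ may be rounded upwards in the semidefinite order. Round its entries to a grid of mesh $\varrho=1/(2n^2pN)$ and add $n\varrho I$. Then (7) and (8) are unaffected. The sum of the bounds (13) grows by at most one, which the slack in (6) absorbs. Since no weight exceeds $e^N$, each entry needs $O(N+\Lambda+\log p)$ bits. This gives the memory bound of Section 2.2.

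## C: Proof of the lower bounds on passes

**Proof of Theorem 4(i).** Let $p=2r$; an odd last column can be filled with one more of the base vectors below. By (F2), there are base vectors $g_0$ and $g_a,g_a',g_a''$, $a\le r$, each of squared norm at most $n/2$, such that any $d+1$ of them have Gram matrix at least $(n/8)I$.

Given sets $D_1,D_2\subset\{1,\dots,r\}$, define
$$x_a=\begin{cases}g_a,&a\in D_1,\\ g_a',&a\notin D_1,\end{cases}\qquad x_{r+a}=\begin{cases}g_a+g_0,&a\in D_2,\\ g_a'',&a\notin D_2,\end{cases}\qquad Y=bg_0+\epsilon .$$
If $D_1\cap D_2=\{a^*\}$, then $Y=b(x_{r+a^*}-x_{a^*})+\epsilon$.

We check the eigenvalue condition in this case. Let $v$ be $d$-sparse, and let $u$ be the coefficient vector of $Xv$ on the base vectors. Every entry of $v$ other than $v_{a^*}$ and $v_{r+a^*}$ appears as an entry of $u$. The coefficient of $g_0$ gives $|v_{r+a^*}|\le\sqrt{d+1}\,\|u\|$. That of $g_{a^*}$ gives $|v_{a^*}|\le(1+\sqrt{d+1})\|u\|$. Hence $\|v\|^2\le10d\|u\|^2$ and $\phi(d)\ge1/(80d)$.

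Two parties holding $D_1$ and $D_2$ can generate $Y$ from shared randomness and simulate the procedure with $2Km$ bits. With $O(d)$ further bits they can check whether the output contains a common element. This decides the problem in (F3). Since $d\le c_0p$, the claim follows. ∎

**Proof of Theorem 4(ii).** The argument is a form of round elimination, in the spirit of Nisan and Wigderson (1993).

Split the columns into $K$ blocks of size at least $p/(2K)$, read in the order $K,K-1,\dots,1$. In block $l$ let $x_j=\tau^{l-1}g_j$, where the $g_j$ are independent standard Gaussian vectors and $\tau=1/(10K\sqrt n)$. By (F2), the design satisfies A1 and the stated bound on $\phi(d)$ with probability at least $9/10$. It therefore suffices to show that the success probability, averaged over the design, is at most $2/5$.

With probability at least $9/10$, every block meets $S$. Choose one true variable $j_l$ at random in each block. Condition on the other true variables and their columns, on $\epsilon$, and on the random numbers of the procedure. The $j_l$ are then independent, each uniform on at least $p/(4K)$ columns. Up to a known affine map, the response is $Y=\sum_l\tau^{l-1}u_l$ with $u_l=g_{j_l}$.

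*Hybrid laws.* Define $P_l$ as follows. The vectors $u_1,\dots,u_K$ are independent standard Gaussian, the indices $j_1,\dots,j_K$ are independent and uniform, and $Y$ is as above. We set $g_{j_r}=u_r$ for $r\le l$, and draw all other $g_j$ independently. Thus $P_K$ is the true law.

Let $T_l$ record the memory at all block boundaries up to the moment just before block $l$ is read in pass $l$. Idle passes are added if needed. This record has at most $K^2m$ bits. Let $\delta_l$ be the total variation distance between the laws of $(T_l,u,j)$ under $P_l$ and $P_{l-1}$. Then $\delta_1=0$, because block 1 has not yet been read.

*One step.* Let $l\ge2$. Given $(u,j)$, the blocks are independent, and fixing $T_l$ restricts each block to a set of its own. Block $l$ was last read just before $T_{l-1}$ ended, so its set $\mathcal B$ depends only on $(T_{l-1},Y)$. Hence $\delta_l=E_{P_{l-1}}(1-\psi)_+$, where
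$$\psi=\frac{P(\text{a Gaussian block lies in }\mathcal B\mid g_{j_l}=u_l)}{P(\text{a Gaussian block lies in }\mathcal B)} .$$
Since $(1-\psi)_+$ is a function of $(T_{l-1},u,j)$ with values in $[0,1]$,
$$\delta_l\le\delta_{l-1}+E_{P_{l-2}}(1-\psi)_+ .$$

Under $P_{l-2}$, the vector $u_{l-1}$ enters only through $Y$, where it masks the later terms. Replacing $Y$ by $\sum_{r<l}\tau^{r-1}u_r$ thus changes the law of $(X,Y,u_l,j_l)$ by at most $\tau\sqrt n$ in total variation.

After this replacement, $(u_l,j_l)$ is independent of $(X,Y)$, and block $l$ is independent of $Y$ and of the other blocks. So $E(1-\psi)_+$ is the expected total variation distance between $N(0,I)$ and the law of $g_j$ given $(T_{l-1},Y)$, averaged over the columns $j$ of block $l$. These columns are independent, so their mutual informations with $(T_{l-1},Y)$ sum to at most $K^2m$. Pinsker's and Jensen's inequalities give
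$$\delta_l\le\delta_{l-1}+\tau\sqrt n+\sqrt{2K^3m/p}\le\delta_{l-1}+\frac1{5K}.$$

*Conclusion.* We obtain $\delta_K\le1/5$. With fewer than $K$ passes, the output is a function of $(T_K,Y)$. Under $P_{K-1}$ this pair is independent of $j_K$, so the output contains $j_K$ with probability at most $4Kd/p\le1/10$. The success probability is therefore at most $1/10+1/5+1/10=2/5$. ∎
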